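\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newcommand{\cE}{\mathcal E}

\title{Sharp Bounds for the Risk-Set Term in Cox Regression\\[0.5em]
\large The Information Share of Censored Subjects, Case-Cohort Efficiency, and Minimax Validation Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The influence function of a Cox estimator is an event term minus a risk-set term. In simulations with internally validated failure indicators, Hait (2026) found the risk-set term alone to be about 80\% as large as the full standard error. We determine how large it can be. For time-fixed covariates, with arbitrary coefficients and arbitrary covariate-dependent censoring, its variance is at most twice the information. Censored subjects contribute to the influence function only through this term. We prove that they account for at most a fraction $\kappa=\max_{H>0}H^2/(e^H-1)=0.6476\ldots$ of the information about any contrast. Both constants are attained. With time-dependent covariates they become 4 and 1. We also find the sharp constants under every ceiling on individual risk. These results give the exact worst-case efficiency of the standard case-cohort estimators. They also give a threshold for inverse-probability-weighted analysis: oversampling apparent events can be guaranteed to beat simple random sampling if and only if the event probability is below $1-\kappa\approx35.24\%$.
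\end{abstract}

\section{Introduction}

Large cohorts can often afford expensive measurements, such as endpoint adjudication or a biomarker assay, on only some of their members. Planning such a study requires knowing which records carry the information. A subject affects a Cox fit in two ways: by failing, and by serving as a comparator when others fail. The second effect is the risk-set term of the influence function.

Hait (2026) isolates this term in orthogonal validation-augmented Cox (OVAC) regression and measures it by simulation. For two coefficients it amounts to 77.8\% and 81.1\% of the full standard error, yet deleting it changes that standard error by less than 0.3\%. The second observation is explained by a martingale identity, recalled in Section 3. The first prompts the question of this paper. Over all Cox models, how large can the risk-set term be, and how much of the information can it assign to subjects who are never seen to fail?

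\subsection{Prior work on risk-set terms and cohort sampling}

The variance of the risk-set term is the price of subsampling in the case-cohort design of Prentice (1986). Self and Prentice (1988) derived this price and evaluated it in closed form for a null coefficient and common follow-up. For weighted estimators (Kalbfleisch and Lawless, 1988; Borgan et al., 2000; Breslow and Wellner, 2007), only the part belonging to censored subjects is paid. Zhang and Goldstein (2003) studied the efficiency of case-cohort estimators, and Nan, Emond and Wellner (2004) derived information bounds and evaluated them in examples. Cai and Zeng (2007) gave power calculations for nonrare events. We know of no previous determination of the worst case over all Cox models.

General bounds do follow from the operator theory of hazards, which is closely tied to Hardy's inequality (Ritov and Wellner, 1988; Efron and Johnstone, 1990; Klaassen and Wellner, 2021). They bound the variance of the risk-set term by four times the information. For the share of censored subjects they give only the trivial bound of one.

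\subsection{Contribution and novelty boundary}

There are four contributions. First, we lower the constant 4 to its sharp value 2 for time-fixed covariates. Second, and principally, we lower the trivial constant 1 to its sharp value $0.6476\ldots$ and characterize equality. Third, we obtain both sharp constants as functions of a ceiling on individual risk. Fourth, we deduce worst-case efficiencies and a minimax sampling design.

The cancellation identity, the null calculations and the variance formulas for sampled cohorts are not new. The number $0.6476$ is also familiar, as the best efficiency of a single inspection of an exponential lifetime (Kulldorff, 1961). What is new is that no choice of coefficients, covariate distribution and censoring can exceed the null values. Our proofs add terms of known sign to a quadratic form until it becomes nonnegative. This device is borrowed from the multiplier and dissipation methods of control theory (Zames and Falb, 1968; Willems, 1972).

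Section 2 fixes the model. Sections 3 and 4 state the inequalities, Section 5 applies them to design, and Sections 6 and 7 discuss their scope. All proofs are in Appendix A.

\section{Statistical framework}

\subsection{Full-data model}

Let $T^0$ be the failure time, $C\in[0,\infty]$ the censoring time, and $X$ a vector of time-fixed covariates. Put $U=\min(T^0,C)$, $\Delta=1(T^0\le C)$, $Y(t)=1(U\ge t)$ and $w=\exp(\beta_0^\top X)$. Define
\[
\bar X(t)=\frac{E\{wY(t)X\}}{E\{wY(t)\}},\qquad
c_0(t,X)=X-\bar X(t),\qquad
I_0=E\{\Delta\,c_0(U,X)^{\otimes2}\}.
\]
We assume the following throughout.
\begin{itemize}
\item (C1) $T^0$ and $C$ are independent given $X$, and $\Pr(T^0>t\mid X)=\exp\{-w\Lambda_0(t)\}$, where $\Lambda_0$ is finite and continuous with $\Lambda_0(0)=0$.
\item (C2) $U<\infty$ almost surely, $E\{w(1+\|X\|^2)\}<\infty$, and $I_0$ is finite and positive definite.
\end{itemize}
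The censoring law may have atoms and may depend on $X$ in any way. Neither bounded covariates nor a finite horizon is required.

\subsection{The risk-set term}

The risk-set term and the full-data efficient score are
\[
G_0=w\int_0^Uc_0(t,X)\,d\Lambda_0(t),\qquad \xi=\Delta\,c_0(U,X)-G_0 .
\]
Both have mean zero, and the martingale isometry gives $E\xi^{\otimes2}=I_0$. We study
\[
\Gamma=E\,G_0^{\otimes2},\qquad \Gamma_C=E\{(1-\Delta)G_0^{\otimes2}\}.
\]
Since $\xi=-G_0$ for a censored subject,
\begin{equation}\label{eq:split}
I_0=E(\Delta\,\xi^{\otimes2})+\Gamma_C .
\end{equation}
We call $a^\top\Gamma_Ca/a^\top I_0a$ the \emph{information share of censored subjects} in direction $a$. With $a=I_0^{-1}b$, it is their share of the variance of the influence function for $b^\top\beta_0$. The symbol $\preceq$ denotes Loewner order.

\subsection{The null benchmark}

Suppose that $\beta_0=0$, that $C$ is independent of $X$, and that $\Lambda_0(C)$ takes values in $\{0,H\}$. Then $c_0=X-EX$, and direct integration gives $\Gamma=k(H)I_0$ and $\Gamma_C=k_C(H)I_0$, where
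\begin{equation}\label{eq:null}
k(H)=\frac{\int_0^H2se^{-s}ds}{\int_0^He^{-s}ds}=2-\frac{2H}{e^H-1},
\qquad k_C(H)=\frac{H^2}{e^H-1}.
\end{equation}
The function $k$ increases to 2. The function $k_C$ increases up to the positive root $h$ of $h=2(1-e^{-h})$ and then decreases to zero. We reserve the letters
\[
h=1.5936\ldots,\qquad \kappa=k_C(h)=2he^{-h}=h(2-h)=0.6476\ldots.
\]

\section{The size of the risk-set term}

In the validation setting, everyone contributes a record $V$ containing $U$, $X$ and an error-prone indicator $\widetilde\Delta$. The true indicator is seen when $R=1$, where $R$ is independent of $\Delta$ given $V$ and $\pi_0(V)=\Pr(R=1\mid V)$ is bounded away from zero. With $p_0(V)=\Pr(\Delta=1\mid V)$, the pseudo-event is $D_0=p_0+R(\Delta-p_0)/\pi_0$. The OVAC influence function is $I_0^{-1}\{D_0c_0(U,X)-G_0\}$ (Hait, 2026, Theorem 2).

\medskip\noindent\textbf{Proposition 1 (Exact cancellation).} For every such validation mechanism,
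\[
\operatorname{Var}\{D_0c_0(U,X)-G_0\}=\operatorname{Var}\{D_0c_0(U,X)\}\succeq I_0 .
\]

Under the Cox model, then, the cancellation seen in simulation is exact to first order in every censoring and validation regime. The size of the term that cancels requires a separate argument.

\medskip\noindent\textbf{Theorem 1 (Sharp bound for the risk-set term).} Under (C1)--(C2), $\Gamma\preceq2I_0$. Equality holds when $\beta_0=0$ and there is no censoring.

\medskip\noindent\textbf{Corollary 1 (Range of the component diagnostic).} For any contrast, let $r>0$ be the standard deviation of the risk-set component of the OVAC influence function divided by that of the whole. Then $r\le\sqrt2$, and this is sharp. The correlation between the event and risk-set components is exactly $r/2$.

\medskip
The ratios 0.778 and 0.811 in Hait (2026) correspond to correlations of 0.389 and 0.406. The finite-sample correlations reported there are 0.395 and 0.412.

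\section{The information share of censored subjects}

\subsection{A universal bound}

\textbf{Theorem 2 (Sharp bound for censored subjects).} Under (C1)--(C2),
\[
\Gamma_C\preceq\kappa I_0,\qquad\text{equivalently}\qquad E(\Delta\,\xi^{\otimes2})\succeq(1-\kappa)I_0 .
\]
The null benchmark with $H=h$ attains equality. More generally, when $C$ is finite, $a^\top\Gamma_Ca=\kappa\,a^\top I_0a$ if and only if the following holds for almost every $(X,C)$. Up to a $d\Lambda_0$-null set, $t\mapsto a^\top c_0(t,X)$ is constant on $(0,C)$, and it vanishes there unless $w\Lambda_0(C)=h$.

\medskip
The bound fails within covariate groups. Take two equal arms $X\in\{0,1\}$ with hazards $1$ and $\theta$, both censored at $\tau$. As $\theta\to0$, $\bar X(t)/\theta\to e^t$ uniformly on $[0,\tau]$. The censored share within arm 0 therefore tends to
\[
e^{-\tau}\Big(\int_0^\tau e^t\,dt\Big)^2\Big/\int_0^\tau e^{-t}e^{2t}\,dt=1-e^{-\tau},
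\]
which can be arbitrarily close to one. Theorem 2 says that an excess in one group is always offset in the others.

\subsection{A scale-invariant multiplier}

The offset comes from the centering $E\{wY(t)c_0(t,X)\}=0$, which may be multiplied by any function of time common to all subjects. The difficulty is that each subject accumulates hazard at a different speed $w$, and one multiplier must suit all speeds. We construct it with an operator that commutes with rescaling of time:
\begin{equation}\label{eq:K}
(Kb)(s)=2e^{-h}b(s)+2h\int_0^1ve^{-hv}\,b(vs)\,dv .
\end{equation}

\noindent\textbf{Lemma 1 (Single-subject inequality).} For every $L\in(0,\infty)$, $K$ is invertible on $L^2(0,L)$, and every real $g\in L^2(0,L)$ satisfies
\begin{equation}\label{eq:key}
e^{-L}\Big(\int_0^Lg\,ds\Big)^2\le\kappa\int_0^Le^{-s}\big\{g^2+2g\,(K^{-1}g-g)\big\}\,ds .
\end{equation}
Equality holds only if $g=0$, or if $L=h$ and $g$ is constant.

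\medskip
We apply this with $g$ equal to a subject's contrast on that subject's cumulative-hazard scale. Because $K$ fixes constants, the subject's own covariate drops out of $K^{-1}g-g$. Because $K$ commutes with rescaling, what remains is the same function of study time for everyone. The second term on the right of \eqref{eq:key} then averages to zero. The kernel in \eqref{eq:K} is chosen to make the inequality stationary at $g\equiv1$ and $L=h$.

\subsection{Bounds under a ceiling on risk}

\textbf{Theorem 3 (Sharp bounds at every risk level).} Assume also that $C\le\tau$ and $w\Lambda_0(\tau)\le H$ almost surely, so that no subject's risk of failure by $\tau$ exceeds $1-e^{-H}$. Then
\[
\Gamma\preceq k(H)\,I_0,\qquad \Gamma_C\preceq k_C\{\min(H,h)\}\,I_0 .
\]
Each constant is attained for every $H>0$.

\begin{table}[htbp]
\centering
\caption{The sharp constants of Theorems 1--3, to three decimals.}
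\begin{tabular}{lrrrrr}
\toprule
Ceiling on individual risk & 25\% & 50\% & 75\% & 90\% & None\\
\midrule
Constant for $\Gamma$ & 0.274 & 0.614 & 1.076 & 1.488 & 2\\
Constant for $\Gamma_C$ & 0.248 & 0.480 & 0.641 & 0.648 & 0.648\\
\bottomrule
\end{tabular}
\end{table}

Cauchy--Schwarz alone gives $\Gamma_C\preceq(1-e^{-H})I_0$. That bound is nearly sharp when all risks are small, but it degenerates when any part of the cohort has risk near one.

\section{Worst-case efficiency and validation design}

We use two published asymptotic covariance formulas, each valid under the regularity conditions of its source. The Cox estimator that weights both events and risk sets by known inverse Bernoulli sampling probabilities $1/\pi$ has covariance
\begin{equation}\label{eq:ipw}
I_0^{-1}E(\xi^{\otimes2}/\pi)I_0^{-1}
\end{equation}
(Breslow and Wellner, 2007). The case-cohort estimator of Self and Prentice (1988), with subcohort fraction $\alpha$, has covariance
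\begin{equation}\label{eq:sp}
I_0^{-1}\{I_0+(\alpha^{-1}-1)\Gamma\}I_0^{-1}.
\end{equation}
The results below concern these matrices. Efficiency means the full-data variance of a contrast divided by its variance under sampling.

\subsection{Case-cohort sampling}

\textbf{Corollary 2 (Exact worst-case efficiency).} Over all models satisfying (C1)--(C2) and all contrasts, the smallest efficiency of the Self--Prentice estimator is $\alpha/(2-\alpha)$. For the weighted estimator that keeps all cases and samples noncases with probability $\alpha$, it is
\[
\frac{\alpha}{\alpha+\kappa(1-\alpha)}.
\]
Under the ceiling of Theorem 3, the smallest efficiencies are $\alpha/\{\alpha+\gamma(1-\alpha)\}$ with $\gamma=k(H)$ and $\gamma=k_C\{\min(H,h)\}$, respectively.

\medskip
Thus the null formula of Self and Prentice, evaluated at the highest individual risk, is a guarantee for all coefficients and all censoring patterns. With no ceiling at all, a weighted analysis that omits half of the noncases keeps more than 60\% efficiency.

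\subsection{When to oversample apparent events}

Let $\widetilde\Delta$ be independent of $(U,X)$ given $\Delta$, with sensitivity $Se$ and specificity $Sp$ satisfying $Se+Sp>1$. The exact indicator, $Se=Sp=1$, is allowed. Write $d=\Pr(\Delta=1)\in(0,1)$ and
\[
u=\Pr(\widetilde\Delta=1)=Se\,d+(1-Sp)(1-d),\qquad s_*=Se\,(1-\kappa)+(1-Sp)\kappa .
\]
A design samples apparent events with probability $\pi_+\in(0,1]$ and other records with probability $\pi_-\in(0,1]$, subject to the budget $u\pi_++(1-u)\pi_-=q<1$. Its \emph{inflation} is the reciprocal of its efficiency under \eqref{eq:ipw}. Simple random sampling has inflation $1/q$ in every model. A design is \emph{minimax} if it minimizes the largest inflation over all contrasts and all models with event probability $d$.

\medskip\noindent\textbf{Theorem 4 (Minimax allocation and the oversampling threshold).}
\begin{itemize}
\item[(i)] If $d<1-\kappa$, the unique minimax design has
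\[
\pi_+=\min\Big\{1,\frac qB\sqrt{\frac{s_*}{u}}\Big\}>q,\qquad B=\sqrt{s_*u}+\sqrt{(1-s_*)(1-u)} .
\]
Its largest inflation is strictly below $1/q$, and equals $B^2/q$ when $\pi_+<1$.
\item[(ii)] If $d\ge1-\kappa$, simple random sampling is the unique minimax design. There is a single model in which it strictly beats every other design.
\end{itemize}

The threshold does not depend on the budget, the sensitivity or the specificity. As an example, take an exact indicator, $d=0.05$ and $q\le1/3$. The minimax design samples cases at about 3.2 times the rate of noncases. Relative to simple random sampling, it lowers the variance of every contrast in every Cox model by more than 15\%.

\section{Interpretation and extensions}

\subsection{Finite cohorts}

The value of $K^{-1}g$ at a given time depends only on the past of $g$. This lets us use the same multiplier with empirical risk sets.

\medskip\noindent\textbf{Proposition 2 (Exact finite-cohort bound).} Fix any covariates $X_1,\dots,X_n$ and finite censoring times $C_1,\dots,C_n$, and draw independent failure times according to (C1). Put
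\[
c_{ni}(t)=X_i-\frac{\sum_jw_jY_j(t)X_j}{\sum_jw_jY_j(t)},\qquad G_{ni}=w_i\int_0^{U_i}c_{ni}\,d\Lambda_0 .
\]
Then $\sum_iE\{(1-\Delta_i)G_{ni}^{\otimes2}\}\preceq\kappa\sum_iE\{\Delta_ic_{ni}(U_i)^{\otimes2}\}$.

\medskip
The sum on the right is the expected partial-likelihood information.

\subsection{Why the covariates must be time-fixed}

\textbf{Proposition 3 (Time-dependent covariates).} Over Cox models with bounded external time-dependent covariates and a finite horizon, the best constants in Theorems 1 and 2 are 4 and 1, respectively.

\medskip
Martingale arguments that apply equally to time-dependent covariates therefore cannot give either theorem.

\section{Discussion}

The risk-set term leaves the first-order variance of OVAC unchanged, but it sets the cost of any analysis that subsamples the risk sets. For time-fixed covariates, that cost is greatest in a null model with a single follow-up time. A study can therefore be planned against the worst case without specifying hazard ratios or a censoring mechanism.

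The results assume proportional hazards and a common time origin, and we make no claim for delayed entry. The design results concern the estimators in \eqref{eq:ipw} and \eqref{eq:sp}. Corollary 2 also bounds the efficiency of a semiparametrically efficient case-cohort estimator from below, but we have not determined the exact worst case for that estimator.

\appendix
\section{Full mathematical proofs}

\subsection{Preliminary reductions and identities}

Fix a vector $a$ and put $f=a^\top X$, $\bar f(t)=a^\top\bar X(t)$, $c(t,X)=f-\bar f(t)$ and $G=a^\top G_0$. In this appendix, $I$, $\Gamma$ and $\Gamma_C$ stand for the quadratic forms of $I_0$, $\Gamma$ and $\Gamma_C$ at $a$. The proofs treat $w$ as an arbitrary positive function of $X$.

\emph{Time scale.} We may write $T^0=\inf\{t:w\Lambda_0(t)\ge\mathsf E\}$, where $\mathsf E$ is standard exponential and independent of $(X,C)$. Replace $(T^0,C)$ by $(\mathsf E/w,\Lambda_0(C))$. This preserves $\Delta$ and sends $U$ to $\Lambda_0(U)$. For $d\Lambda_0$-almost every $t$, the events $\{U\ge t\}$ and $\{\Lambda_0(U)\ge\Lambda_0(t)\}$ coincide, so $G$ and $\Delta c(U,X)$ are preserved as well. We therefore take $\Lambda_0(t)=t$, and then
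\begin{equation}\label{eq:cond}
E\{Y(t)\mid X,C\}=e^{-wt}1(t\le C),\qquad \Pr(\Delta=0\mid X,C)=e^{-wC}.
\end{equation}

\emph{Truncation.} For $0<\tau<\operatorname{ess\,sup}C$, replace $C$ by $\min(C,\tau)$. This leaves $\bar f$ unchanged on $[0,\tau]$, where it is bounded because $E\{wY(\tau)\}>0$. It does not increase $I$, and censored subjects stay censored. Since $I=E(w\int_0^Uc^2dt)$ and $U$ are finite, the truncated $G$ converges almost surely to $G$ as $\tau\uparrow\operatorname{ess\,sup}C$. By Fatou's lemma, it suffices to prove the upper bounds of Theorems 1--3 for truncated models.

In a truncated model define
\[
\cE[F]=\int_0^\tau E\{wY(t)F(t,X)\}\,dt,\qquad
m(t,X)=\frac1t\int_0^tc(s,X)\,ds,\qquad \eta=c-m .
\]
The function $\eta(t)=t^{-1}\int_0^t\bar f-\bar f(t)$ is bounded and does not depend on $X$. Because $\int_0^\infty we^{-wt}dt=1$, condition (C2) gives $\cE[(1+w)(1+f^2)]<\infty$, which justifies the integrations below. Writing $G^2=w^2(\int_0^Uc)^2$ as the integral of its derivative in the upper limit, we have
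\begin{equation}\label{eq:forms}
I=\cE[c^2],\qquad \Gamma=\cE[2wt\,cm].
\end{equation}

\noindent\textbf{Lemma A.1.} In a truncated model, with primes denoting derivatives in $t$:
\begin{itemize}
\item[(a)] $\cE[\psi c]=0$ for every nonrandom $\psi\in L^1(0,\tau)$.
\item[(b)] $\cE[(\phi'-w\phi)c^2]\ge0$ for every nonrandom Lipschitz $\phi\ge0$ with $\phi(0)=0$.
\item[(c)] If $A(t,w)$ is Lipschitz in $t$, uniformly in $w$, and $A(0,w)=0$, then
\[
\cE[(A'-wA)m^2+2Am\eta/t]=E\{(1-\Delta)\,wA(U,w)\,m(U,X)^2\}.
\]
\end{itemize}

\begin{proof}
Part (a) follows from $E\{wY(t)c(t,X)\}=0$.

For (b), put $J(t)=E\{wY(t)c(t,X)^2\}=\min_yE\{wY(t)(f-y)^2\}$. For $t<t+s\le\tau$, minimality and \eqref{eq:cond} give
\[
J(t+s)\le E\{wY(t+s)c(t,X)^2\}\le E\{we^{-ws}Y(t)c(t,X)^2\}.
\]
So $J$ is nonincreasing, and by Fatou's lemma $-J'(t)\ge E\{w^2Y(t)c(t,X)^2\}$ almost everywhere. Integrate by parts and drop the boundary term and the singular part of $-dJ$, both nonnegative. This gives $\int\phi'J\ge\int\phi\,(-J')\ge\cE[w\phi c^2]$.

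For (c), condition on $(X,C)$. Since $m'=\eta/t$, the left side becomes the expectation of
\[
w\int_0^C(e^{-wt}Am^2)'\,dt=we^{-wC}A(C,w)\,m(C,X)^2 .
\]
Now use \eqref{eq:cond}.
\end{proof}

\subsection{Proof of Proposition 1}

\begin{proof}
Write $c=c(U,X)$. We have $E(D_0\mid V)=p_0$ and
\[
E(D_0^2\mid V)=p_0^2+p_0(1-p_0)/\pi_0\in[p_0,\,p_0/\pi_0].
\]
Hence $D_0c$ has mean zero and finite variance at least $I$. Expanding $E(\Delta c-G)^2=I=E(\Delta c^2)$ gives $2E(\Delta cG)=\Gamma$. As $cG$ is a function of $V$,
\begin{equation}\label{eq:cov}
2E(D_0cG)=\Gamma .
\end{equation}
Therefore $E(D_0c-G)^2=E(D_0c)^2$.
\end{proof}

\subsection{Proofs of Theorem 1 and Corollary 1}

\begin{proof}
Substituting $\eta=c-m$ verifies the identity
\begin{equation}\label{eq:two}
2c^2-2wt\,cm=(1+wt)\eta^2+(1-wt)c^2+\{(1-wt)m^2+2m\eta\}.
\end{equation}
Apply $\cE$. By \eqref{eq:forms} the left side gives $2I-\Gamma$. The first term on the right is nonnegative. The other two have nonnegative integrals, by Lemma A.1(b) with $\phi=t$ and Lemma A.1(c) with $A=t$. If $\beta_0=0$ and there is no censoring, then $G=(f-Ef)\mathsf E$, so $\Gamma=2I$.

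For Corollary 1, Proposition 1 gives $r^2=\Gamma/E(D_0c)^2\le\Gamma/I\le2$. Equality holds in the example just given. The correlation is $r/2$ by \eqref{eq:cov}.
\end{proof}

\subsection{Auxiliary lemma for Lemma 1: a contraction bound}

The only numerical input to the next two lemmas is $1.59<h<1.595$, which follows from the signs of $2(1-e^{-x})-x$ at the two endpoints. It implies $0.64<\kappa<0.652$.

\medskip\noindent\textbf{Lemma A.2.} For every $L\in(0,\infty)$, $K$ has a bounded inverse on $L^2(0,L)$. Both $K$ and $K^{-1}$ fix constants, commute with rescaling of time, and commute with restriction to shorter intervals $(0,L')$. For every real $b\in L^2(0,L)$ and every constant $\mu$,
\begin{equation}\label{eq:contr}
\int_0^Le^{-s}(b-Kb)^2ds\le\frac12\int_0^Le^{-s}(b-\mu)^2ds .
\end{equation}

\begin{proof}
We first work on $L^2(0,\infty)$. Apply the unitary map $b\mapsto e^{x/2}b(e^x)$ onto $L^2(\mathbb R)$, followed by the Fourier transform. This turns $b\mapsto b(v\,\cdot)$ into multiplication by $v^{-1/2+i\omega}$. Put $z=3/2+i\omega$. Since $1-2e^{-h}=h-1$, the operator $1-K$ becomes multiplication by
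\[
M(\omega)=h-1-\kappa\int_0^1v^{z-1}e^{h(1-v)}dv
=h-1-\kappa\sum_{j\ge0}\frac{h^j}{z(z+1)\cdots(z+j)},
\]
where we expanded the exponential and evaluated beta integrals. Write $z(z+1)M=N_1-N_2$, with
\[
N_1=(h-1)z(z+1)-\kappa(z+1+h),\qquad N_2=\kappa\sum_{j\ge2}\frac{h^j}{(z+2)\cdots(z+j)} .
\]
A geometric series gives $|N_2|\le\kappa(h^2/3.5)(1-h/4.5)^{-1}<3/4$. Also,
\begin{align*}
-\operatorname{Re}N_1&=(h-1)\omega^2+\kappa(2.5+h)-3.75(h-1)\in[0,\ 0.6\omega^2+0.5],\\
|\operatorname{Im}N_1|&=\{4(h-1)-\kappa\}|\omega|\le1.76|\omega| .
\end{align*}
Thus $|N_1|^2\le0.36\omega^4+3.7\omega^2+0.25$, and
\begin{align*}
|N_1-N_2|^2\le\tfrac{10}9|N_1|^2+10|N_2|^2
&\le0.4\omega^4+4.12\omega^2+5.91\\
&\le\tfrac12(\omega^2+2.25)(\omega^2+6.25)=\tfrac12|z(z+1)|^2 .
\end{align*}
So $|M|^2\le1/2$, and hence $\|1-K\|^2\le1/2$ on $L^2(0,\infty)$.

By \eqref{eq:K}, the values of $Kb$ on $(0,L)$ depend only on those of $b$ there. Extending $b$ by zero gives the same norm bound on every $L^2(0,L)$, so $K^{-1}=\sum_{j\ge0}(1-K)^j$ exists. Direct integration gives $K1=2(1-e^{-h})/h=1$, and \eqref{eq:K} shows that $K$ commutes with rescaling. These properties pass to the inverse.

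Finally, $e^{-s}1(s<L)=e^{-L}1(s<L)+\int_0^Le^{-x}1(s<x)\,dx$. Mixing the unweighted bounds over intervals $(0,x)$ therefore gives the weighted bound. Apply it to $b-\mu$ to obtain \eqref{eq:contr}.
\end{proof}

\subsection{Auxiliary lemma for Lemma 1: a scalar inequality}

Let $\zeta_1,\zeta_2$ be independent with density $2e^{-hv}$ on $(0,1)$, and put $Z=|\zeta_1-\zeta_2|$. Integration by parts gives $E\zeta_1=(h-1)/h$ and $E\zeta_1^2=(h^2-2)/h^2$. Hence $EZ^2=2(2h-3)/h^2$.

\medskip\noindent\textbf{Lemma A.3.} For every $L>0$,
\[
L^2\big[2E\cosh\{(L-h)Z\}-1\big]\le\kappa(e^L-1),
\]
with equality only at $L=h$.

\begin{proof}
Put $y=L-h$. From $\kappa e^h=2h$ and $\kappa=2h-h^2$,
\[
\kappa(e^L-1)-L^2=2h(e^y-1-y)-y^2=y^2Q(y),
\]
where
\[
Q(y)=2h\sum_{j\ge0}\frac{y^j}{(j+2)!}-1=hE\{(1-\zeta_1)e^{L\zeta_1}\}-1 .
\]
We must show that $2L^2\{E\cosh(yZ)-1\}<y^2Q(y)$ when $y\ne0$.

The density of $Z$ is proportional to $\sinh\{h(1-z)\}$ on $(0,1)$. Its ratio to the density $2(1-z)$ is decreasing. The number $\frac12(j+1)(j+2)EZ^j$ is the mean of this ratio under the Beta$(j+1,2)$ law, which increases stochastically with $j$. So this number is nonincreasing in $j$. At $j=2$ it equals $12(2h-3)/h^2$, which is increasing in $h$ on $(0,3)$ and below $0.9$ at $1.595$. Thus $EZ^j/j!\le1.8/(j+2)!$ for all $j\ge2$, and it suffices to prove
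\begin{equation}\label{eq:series}
3.6\,(h+y)^2\sum_{j=0,2,4,\dots}\frac{y^j}{(j+4)!}<Q(y),\qquad y>-h .
\end{equation}

\emph{Case $y\ge0$.} Put $x_j=y^j/(j+2)!$. The right side of \eqref{eq:series} minus the left is $\sum_ja_jx_j$, where $a_0=2h-2-0.3h^2>0$ and
\[
a_j=2h\Big(1-\frac{3.6}{j+3}\Big)\quad(j\text{ odd}),\qquad
a_j=2h-3.6-\frac{3.6h^2}{(j+3)(j+4)}\quad(j\ge2\text{ even}).
\]
Hence $a_1>0.3$, $a_j>1.2$ for odd $j\ge3$, and $a_j>-0.75$ for even $j\ge2$. For $j\ge2$ we have $x_{j-1}x_{j+1}=x_j^2(j+2)/(j+3)\ge0.8x_j^2$, so
\[
0.3x_{j-1}+0.9x_{j+1}\ge2\sqrt{0.216}\,x_j\ge0.75x_j .
\]
Summing over even $j\ge2$ shows that $\sum_ja_jx_j\ge a_0x_0>0$.

\emph{Case $-h<y<0$.} Here $0<L<1.6$. The left side of \eqref{eq:series} is at most $0.15L^2/(1-h^2/30)<0.165L^2$. In the expectation defining $Q$, use $e^{Lv}\ge1+Lv+L^2v^2/2$, and in the quadratic term bound the density below by $2e^{-h}$. This gives
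\[
Q(y)\ge\frac{2-h}{h}L+\frac{\kappa}{24}L^2>0.25L+0.026L^2>0.18L^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma 1}

\begin{proof}
Invertibility is part of Lemma A.2. Put $b=K^{-1}g$, and define
\[
P=1-e^{-L},\qquad \mu=\frac1P\int_0^Le^{-s}b\,ds,\qquad S=\int_0^Le^{-s}(b-\mu)^2ds .
\]
Since $g^2+2g(b-g)=b^2-(b-Kb)^2$, inequality \eqref{eq:contr} gives
\begin{equation}\label{eq:rhs}
\int_0^Le^{-s}\{g^2+2g(b-g)\}\,ds\ge P\mu^2+S/2 .
\end{equation}

Next, Fubini's theorem in \eqref{eq:K} gives
\[
\int_0^Lg\,ds=2\int_0^Le^{-hs/L}b(s)\,ds=\int_0^Le^{-s}\chi b\,ds,\qquad \chi(s)=2e^{(1-h/L)s}.
\]
Here $\int_0^Le^{-s}\chi\,ds=L$. Put $\nu=\int_0^Le^{-s}(\chi-L/P)^2ds$. Then
\[
\int_0^Lg\,ds=\mu L+\int_0^Le^{-s}(\chi-L/P)(b-\mu)\,ds,
\]
and two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:lhs}
\Big(\int_0^Lg\,ds\Big)^2\le\big(|\mu|L+\sqrt{\nu S}\big)^2\le(L^2/P+2\nu)(P\mu^2+S/2).
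\end{equation}
With $y=L-h$, the substitution $s=Lv$ shows that
\[
P\nu+L^2=\int_0^Le^{-s}ds\int_0^Le^{-s}\chi^2ds=L^2\,Ee^{-y\zeta_1}\,Ee^{y\zeta_2}=L^2E\cosh(yZ).
\]
By Lemma A.3, therefore,
\[
e^{-L}(L^2/P+2\nu)=\frac{L^2\{2E\cosh(yZ)-1\}}{e^L-1}\le\kappa .
\]
Together with \eqref{eq:rhs} and \eqref{eq:lhs}, this proves \eqref{eq:key}.

If $L\ne h$ the last inequality is strict, so equality in \eqref{eq:key} forces $\mu=S=0$ and $g=0$. If $L=h$, then $\chi$ is constant and the left side of \eqref{eq:key} equals $\kappa P\mu^2$. By \eqref{eq:rhs}, equality forces $S=0$, so $b$ and $g$ are constant.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Consider a truncated model. Given $(X,C)$, put $L=wC$ and $g(s)=f-\bar f(s/w)$ for $0<s<L$. By \eqref{eq:cond},
\begin{equation}\label{eq:own}
\Gamma_C=E\Big\{e^{-L}\Big(\int_0^Lg\,ds\Big)^2\Big\},\qquad I=E\int_0^Le^{-s}g^2ds .
\end{equation}
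Let $\psi=\bar f-K^{-1}\bar f$, a nonrandom element of $L^2(0,\tau)$. By the invariance properties in Lemma A.2,
\[
(K^{-1}g-g)(s)=\psi(s/w),\qquad 0<s<L .
\]
Apply Lemma 1, substitute $s=wt$, and take expectations. Subjects with $L=0$ contribute nothing. By Lemma A.1(a),
\[
\Gamma_C\le\kappa\,\cE[c^2+2\psi c]=\kappa I .
\]
The equivalent form follows from \eqref{eq:split}, and attainment from \eqref{eq:null}.

Now let $C$ be finite, without truncation. The formulas \eqref{eq:own} still hold, and they show that the stated condition implies equality. Conversely, $I<\infty$ implies $g\in L^2(0,L)$ almost surely. Let $F(\ell)\ge0$ be the right side of \eqref{eq:key} minus the left, computed on $(0,\ell)$. It is continuous on $[0,L]$. The argument above shows that $EF(\min(L,w\tau))$ is the value of $\kappa I-\Gamma_C$ in the model truncated at $\tau$. Fatou's lemma, applied to $F$ and to $\Gamma_C$, gives $EF(L)\le\kappa I-\Gamma_C$. Equality in the theorem therefore forces $F(L)=0$ almost surely, and the last part of Lemma 1 gives the condition.
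\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Multiply $\Lambda_0$ by a constant and divide $w$ by the same constant so that $\Lambda_0(\tau)=H$ and $w\le1$. After the reductions of Section A.1, all times lie in $[0,H]$. Put $\delta=1-w\in[0,1]$.

\emph{Step 1: the bound for $\Gamma$.} Write $k=k(H)$, $\epsilon=2-k$ and $\Phi(t)=2t-\epsilon(e^t-1)$. The function $\Phi$ is strictly concave and vanishes at $0$ and $H$, so it is nonnegative between them. It satisfies $\Phi'-\Phi=k-2t$. Take $A=\min(\Phi,t)$ and $\phi=\Phi-A$. By \eqref{eq:forms} and Lemma A.1(b,c), $kI-\Gamma\ge\cE[W]$, where
\[
W=kc^2-2wt\,cm-(\phi'-w\phi)c^2-(A'-wA)m^2-2Am\eta/t .
\]
On $\{\Phi>t\}$, identity \eqref{eq:two} gives
\[
W=(1+wt)\eta^2+\delta\epsilon(e^t-1)c^2\ge0 .
\]
On $\{\Phi<t\}$, add $2(t+\Phi/t-k)\eta c$ to $W$. By Lemma A.1(a) this does not change $\cE[W]$. Using $c=m+\eta$, the sum is
\begin{equation}\label{eq:late}
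\delta(2t-\Phi)m^2+2\delta t\,m\eta+(2t+2\Phi/t-k)\eta^2 .
\end{equation}
The function $t+2\Phi/t$ is concave, because $(e^t-1)/t$ is convex. Its values at $0+$ and $H$ are $2k$ and $H$. Moreover $0\le k\le H$, since by \eqref{eq:null} $k$ is twice the mean of a decreasing density on $(0,H)$. Hence $t+2\Phi/t\ge k$, and the coefficient of $\eta^2$ in \eqref{eq:late} is at least $t\ge\delta t$. Also $2t-\Phi\ge t$. So \eqref{eq:late} is at least $\delta t(m+\eta)^2\ge0$, and $\Gamma\le kI$.

\emph{Step 2: the bound for $\Gamma_C$.} For $H\ge h$ this is Theorem 2, so let $H<h$. Put
\[
\lambda(t)=\frac{e^t-1}{t},\qquad \sigma(t)=te^t-e^t+1\ge0,\qquad A=e^t-1-\delta\sigma .
\]
Then $A'-wA=1-\delta^2\sigma$, and consequently
\[
c^2+2(\lambda-1)\eta c-\{(A'-wA)m^2+2Am\eta/t\}
=\sigma\Big(\delta m+\frac\eta t\Big)^2+\Big(2\lambda-1-\frac{\sigma}{t^2}\Big)\eta^2 .
\]
The right side is nonnegative, because $e^t-1\ge t$ gives $\sigma/t^2\le\lambda\le2\lambda-1$. Lemma A.1(a,c) now yields
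\[
I\ge E\{(1-\Delta)\,wA(U,w)\,m(U,X)^2\}.
\]
For $t\le h$ we have $t\le2(1-e^{-t})$, which says that $\sigma\le e^t-1$. As $k_C$ is increasing on $(0,h]$, it follows that $A\ge w(e^t-1)\ge wt^2/k_C(H)$ on $[0,H]$. Since $G=wU\,m(U,X)$, we conclude that $I\ge\Gamma_C/k_C(H)$.

The null benchmarks at $H$ and at $\min(H,h)$ attain the two constants.
\end{proof}

\subsection{Proofs of Corollary 2 and Theorem 4}

\begin{proof}
With $\pi=\Delta+\alpha(1-\Delta)$, equation \eqref{eq:split} gives $E\{(a^\top\xi)^2/\pi\}=I+(\alpha^{-1}-1)\Gamma_C$. Corollary 2 follows from this, \eqref{eq:sp} and Theorems 1--3.

For Theorem 4, let $\rho=\Gamma_C/I$. Because misclassification is nondifferential,
\[
s:=E\{\widetilde\Delta(a^\top\xi)^2\}/I=Se\,(1-\rho)+(1-Sp)\rho .
\]
This is strictly decreasing in $\rho$. Hence $s\ge s_*$ by Theorem 2, and $s>u$ exactly when $\rho<1-d$. With $x=u\pi_+/q\in(0,1)$, the inflation is
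\begin{equation}\label{eq:infl}
\frac{s}{\pi_+}+\frac{1-s}{\pi_-}=\frac1q\Big\{\frac{su}{x}+\frac{(1-s)(1-u)}{1-x}\Big\}.
\end{equation}
This is strictly convex in $x$, and simple random sampling is $x=u$.

Choose $H\ge h$ with $k_C(H)=\min(\kappa,1-d)$. Since $H>1$, we have $e^{-H}\le k_C(H)\le1-d$. There is therefore a null benchmark with $\Pr\{\Lambda_0(C)=H\}=d/(1-e^{-H})$. It has event probability $d$ and $\rho=\min(\kappa,1-d)$.

If $d\ge1-\kappa$, this model has $s=u$, and \eqref{eq:infl} is uniquely minimized at $x=u$. Simple random sampling has inflation $1/q$ in every model, so (ii) follows.

If $d<1-\kappa$, this model has $s=s_*>u$. The unconstrained minimizer of \eqref{eq:infl} is $x=\sqrt{s_*u}/B>u$, with value $B^2/q$. Imposing $\pi_+\le1$ gives the design in (i) as the unique feasible minimizer. It has $\pi_+>q>\pi_-$, and its value is below $1/q$. For this design, the left side of \eqref{eq:infl} is decreasing in $s$, so its largest inflation occurs at $s_*$. Every other design does strictly worse in the benchmark model, which proves (i).
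\end{proof}

\subsection{Proof of Proposition 2}

\begin{proof}
Change time as in Section A.1. Let $\bar f_n(t)$ be the empirical risk-set mean of $a^\top X$. Let $\bar f_n^{(i)}(t)$ be the same mean with $Y_i$ replaced by one. This path is bounded, is independent of $T_i^0$, and equals $\bar f_n$ on $(0,U_i)$.

Condition on the other failure times and apply Lemma 1 with $L=w_iC_i$ and $g(s)=a^\top X_i-\bar f_n^{(i)}(s/w_i)$. As in the proof of Theorem 2,
\[
E\{(1-\Delta_i)(a^\top G_{ni})^2\}\le\kappa\,E\int_0^{U_i}w_i\big\{(a^\top c_{ni})^2+2\psi^{(i)}a^\top c_{ni}\big\}\,dt,
\]
where $\psi^{(i)}=(1-K^{-1})\bar f_n^{(i)}$. Since $K^{-1}$ commutes with restriction, $\psi^{(i)}$ agrees on $(0,U_i)$ with $(1-K^{-1})\bar f_n$, which does not depend on $i$. The cross terms therefore sum to zero, because $\sum_iw_iY_ic_{ni}=0$. The remaining integral has expectation $E[\Delta_i\{a^\top c_{ni}(U_i)\}^2]$.
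\end{proof}

\subsection{Proof of Proposition 3}

\begin{proof}
With time-dependent covariates, the efficient score and its event term both still have second moment $I$. Their difference is $G$, so $\Gamma\le4I$. Equation \eqref{eq:split} gives $\Gamma_C\le I$.

For sharpness, take $\beta_0=0$, $\Lambda_0(t)=t$, $C=\tau$ and $X(t)=\pm e^{\gamma t}$ with a fair random sign, so that $\bar X=0$. With $\gamma=1/2$ we get $I=\tau$ and $\Gamma=4\tau-8(1-e^{-\tau/2})$. With $\gamma=1$ we get $\Gamma_C/I=1-e^{-\tau}$. Let $\tau\to\infty$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Borgan, \O., Langholz, B., Samuelsen, S.~O., Goldstein, L. and Pogoda, J. (2000). Exposure stratified case-cohort designs. \emph{Lifetime Data Analysis} 6.

Breslow, N.~E. and Wellner, J.~A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. \emph{Scandinavian Journal of Statistics} 34.

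Cai, J. and Zeng, D. (2007). Power calculation for case-cohort studies with nonrare events. \emph{Biometrics} 63.

Efron, B. and Johnstone, I.~M. (1990). Fisher's information in terms of the hazard rate. \emph{Annals of Statistics} 18.

Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.

Kalbfleisch, J.~D. and Lawless, J.~F. (1988). Likelihood analysis of multi-state models for disease incidence and mortality. \emph{Statistics in Medicine} 7.

Klaassen, C.~A.~J. and Wellner, J.~A. (2021). Hardy's inequality and its descendants: a probability approach. \emph{Electronic Journal of Probability} 26.

Kulldorff, G. (1961). \emph{Contributions to the Theory of Estimation from Grouped and Partially Grouped Samples}. Almqvist \& Wiksell.

Nan, B., Emond, M.~J. and Wellner, J.~A. (2004). Information bounds for Cox regression models with missing data. \emph{Annals of Statistics} 32.

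Prentice, R.~L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. \emph{Biometrika} 73.

Ritov, Y. and Wellner, J.~A. (1988). Censoring, martingales, and the Cox model. \emph{Contemporary Mathematics} 80.

Self, S.~G. and Prentice, R.~L. (1988). Asymptotic distribution theory and efficiency results for case-cohort studies. \emph{Annals of Statistics} 16.

Willems, J.~C. (1972). Dissipative dynamical systems, part I: General theory. \emph{Archive for Rational Mechanics and Analysis} 45.

Zames, G. and Falb, P.~L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control} 6.

Zhang, H. and Goldstein, L. (2003). Information and asymptotic efficiency of the case-cohort sampling design in Cox's regression model. \emph{Journal of Multivariate Analysis} 85.

\endgroup
\end{document}
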